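# Decoy Queries for User-Centered Agentic Recommendation: How Much Competition Can One User Verify?

Claude

*Autonomous unpublished manuscript*

## Abstract

A user agent that compares $n$ strategic platforms can check only the $T$ items its user consumes, and existing guarantees need $T$ to grow at least linearly with $n$. We show that hiding the user among simulated users can remove this dependence. We assume that the agent can commit to a protocol and sample the user population, feedback is exact, values are bounded away from zero, and platforms observe only their own interactions. In every market with independent, identically distributed entrant catalogs, attainable welfare is governed by a fully informed planner who may show each entrant to only a $\Theta(T/n)$ fraction of users. No agent exceeds this benchmark in any Nash equilibrium. An agent that knows nothing about the catalogs attains it in every Nash equilibrium, up to an additive $O(\varepsilon+1/T)$ and a factor $\Theta(\varepsilon^3)$ in the cap. When values are constant over time and the $n/T$ largest entrants have combined share at most $c$, the optimal worst-case loss is $\Theta(c)$ for $4/T\le c\le\min\{1,n/T\}$. There are markets in which a constant number of interactions suffices for every $n$, although any agent that first reveals its user's query needs $\Omega(n)$.

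## 1 Introduction

A personal agent can take one request to many platforms and compare their answers. The platforms, however, describe their own items, and the agent learns whether a description was accurate only if its user consumes the item. Experiments with language-model agents show that exaggerated descriptions attract a disproportionate share of attention in such markets (Hong et al., 2026).

Zheng et al. (2026) formalize this interaction and ask when it benefits the user. Their agent corrects each platform's reports from past consumption. Its welfare loss contains a verification term of order $n/T$, for $n$ platforms and $T$ interactions. The guarantee assumes a bound on how overstatement varies, which is not derived from incentives. They show that the linear cost is necessary for their mechanism and leave other mechanisms open. If the cost were unavoidable, a person who makes a few hundred purchases could not use a market of a million providers. We therefore ask: *How much of the value of competition can any user agent obtain from strategic platforms with a limited number of interactions?*

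The underlying obstacle is imitation. Until its first item is consumed, a poor platform can behave exactly like a good one. If it knows the user, it can pose as a specialist in precisely that user's needs. A software agent has a way to respond, because sending a query uses none of its user's consumption. It can mix the real queries with *decoys* from simulated users and let each platform compete for only a few of them. A specialist can cover its niche within this quota, while an imitator must guess which user is real.

Our main result identifies what this achieves and what no agent can exceed. Suppose that values are bounded away from zero, entrant catalogs are independent and identically distributed, and platforms observe only their own interactions. Let $V_T(p)$ be the utility attained by a fully informed planner who may show each entrant to at most a fraction $p$ of users. Every equilibrium of every agent has utility at most $V_T(O(T/n))$. Every equilibrium of our agent has utility at least $V_T(\Omega(\varepsilon^3T/n))-O(\varepsilon+1/T)$. Both bounds hold market by market, with unrestricted reports and values that change from query to query.

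Market size thus matters through the audiences that platforms need. For values that are constant over time, we obtain matching worst-case bounds in terms of a standard concentration ratio, the combined share of the $n/T$ largest entrants. The rate is $n/T$ when one entrant may serve everyone, and $1/T$ when all shares are $O(1/n)$. Concealment is essential: an agent that first reveals the query needs a linear budget even in the latter case.

## 2 Related Work

**Strategic reports with consumption feedback.** Kleine Buening et al. (2024) exclude arms that overstate their rewards. With noisy feedback, selection-count payoffs and no under-reporting, they obtain total regret $\tilde O(n^2\sqrt{nT})$ in every equilibrium. Their noiseless mechanism also rewards surviving arms in a terminal phase, and we borrow both devices. Dai et al. (2025) study value-weighted payoffs with independent values and public histories. They obtain total regret $O(n^2)$ with few audits and prove an $\Omega(n)$ lower bound. Mylovanov and Zapechelnyuk (2017) derive shortlisting as an optimal response to ex post verification with limited penalties. The regret guarantees above, like that of Zheng et al. (2026), are uninformative when $T\ll n$.

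**Quotas and concealment.** Jackson and Sonnenschein (2007) discipline reports by imposing a quota across many decisions. Our quota follows their idea, but only one of the linked users exists. Limited signals make interest credible in matching markets (Coles et al., 2013), and opaque incentive schemes can reduce gaming (Ederer et al., 2018). Decoys have been used to protect search privacy (Howe and Nissenbaum, 2009) and to poll strategic agents in networks (Zhang et al., 2026). Here they substitute for consumption feedback.

**Equilibrium welfare analysis.** We sum unilateral deviations, as in Vetta (2002), and compare equilibrium with a more constrained optimum, in the spirit of Roughgarden and Tardos (2002). Replacing a planner by independent local decisions uses a variant of the correlation-gap argument (Agrawal et al., 2010). Our use of random selection to rule out threats follows a familiar property of private monitoring with full support (Sekiguchi, 1997).

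## 3 A Model of Agentic Recommendation with Decoys

One user agent (UA) interacts for $T$ rounds with the user's original platform $0$ and entrants $1,\ldots,n$. We keep the payoffs, exact feedback and fixed resource generation of Zheng et al. (2026), and place no restriction on how platforms misreport.

**Users and platforms.** The user's query sequence $q=(q_1,\ldots,q_T)$ is drawn from a population law $Q$, with arbitrary dependence across rounds. Platform $i$ has a private catalog $\theta_i$. Its candidate in round $t$ has value
$$r_{i,t}=R(\theta_i,q_t,\xi_{i,t})\in[\gamma,1],\qquad \gamma>0,$$
where $R$ is fixed and the retrieval noises $\xi_{i,t}$ are i.i.d. The query sequence, the catalog vector and the noises are mutually independent, and each takes finitely many values.

A market is *i.i.d.* if $\theta_0,\ldots,\theta_n$ are independent and the entrants' catalogs have a common law. Realized catalogs can differ arbitrarily, and queries can correlate values across platforms. A market is *stable* if $q_t=q_1$ for all $t$ and $R$ does not depend on the noise.

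**Recommendation policy.** The UA commits to a randomized protocol with finitely many possible messages. In round $t$ it learns $q_t$, communicates with the platforms, and selects one platform $I_t$ or nothing. It observes the selected value exactly. Selecting nothing has value zero, and there are no payments.

The UA can draw independent sequences from $Q$ and submit their queries as decoys. A decoy produces a candidate by the same rule with fresh noise, but that candidate cannot be consumed.

**Platform information and utility.** Platforms know the market law and the protocol. Each observes its catalog, its exchanges with the UA, its retrieval noise for each query received, and its own selections. It observes nothing else. Its objective is
$$J_i=\mathbb E\sum_{t=1}^T\mathbf 1\{I_t=i\}\,r_{i,t}.$$
An *equilibrium* is a mixed Nash equilibrium of this finite game. One always exists.

**Definition 3.1 (Actual, frontier, original and capped utility).** Let
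$$U_T=\frac1T\sum_{i=0}^nJ_i,\qquad M_T=\frac1T\sum_t\mathbb E\max_i r_{i,t},\qquad B_T=\frac1T\sum_t\mathbb E\,r_{0,t}.$$
The *loss* is $M_T-U_T$. A *planner* chooses $I_t$ using all catalogs, all queries and noises through round $t$, and independent randomness. It has *reach* at most $p$ if
$$\Pr(I_t=i\text{ for some }t\mid\theta_i)\le p\quad\text{almost surely, for every entrant }i.$$
The *capped utility* $V_T(p)$ is the supremum of expected average consumption value over such planners.

The planner faces no incentive constraints. Its value is nondecreasing in $p$, from $V_T(0)=B_T$ to $V_T(p)=M_T$ for $p\ge1$. Our question becomes: *Which point on this curve can a UA reach in equilibrium?*

## 4 Welfare Analysis

We first describe the agent, then compare it with the capped planner, and finally determine the worst-case loss in stable markets.

### 4.1 Registration and credible reporting

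Set $b=\lfloor1/\gamma\rfloor+1$, so that $b\gamma>1$ and $b\le2/\gamma$. The *decoy agent* has parameters $K$, $k$ and $\eta>0$.

1. **Concealment.** The UA forms $K$ query sequences, called *profiles*. The real user occupies a uniformly random position $v^*$, and the others are independent draws from $Q$. With probability $\eta$, the UA secretly uses *audit mode* for the whole horizon. Otherwise it uses *normal mode*.
2. **Registration.** Each round, all platforms see the $K$ current queries. An entrant may then register for further profiles, up to $k$ over the horizon. Registration is permanent, and platform $0$ is registered for every profile. For each of its profiles, a platform reports a value or passes.
3. **Service.** Let $E_t$ be the set registered for $v^*$ by round $t$. Round $t$ is a *service round* if $t+b|E_t|\le T$. In normal mode, the UA selects the highest report on $v^*$ among unexposed members of $E_t$, breaking ties by lowest index. It selects nothing if all pass. In audit mode, it chooses uniformly among those members and the empty choice. A selected platform becomes *exposed* if it reported a value different from the one consumed.
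4. **Settlement.** Service rounds form an initial segment. If $s$ is the last, each member of $E_s$ is assigned $b$ of the remaining rounds and is selected in them unless exposed. Nothing else is consumed.

The UA sends no messages other than queries and needs no information about the catalog law. Even without decoys, it achieves a linear budget with no assumption on reporting.

**Proposition 4.1 (A linear budget in every equilibrium).** *Take $K=k=1$ and $\eta=1/T$. In every market of Section 3, including those with correlated catalogs, every equilibrium satisfies*
$$M_T-U_T\le\frac{2n+5}{\gamma T}.$$

The total regret is linear in $n$, compared with the quadratic bound of Dai et al. (2025). The settings differ: we use a value floor and private histories, and we check every consumed item.

### 4.2 The welfare attainable from competition

For $\varepsilon\in(0,1)$, the *$\varepsilon$-agent* is the decoy agent with
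$$k_0=\lceil\log_2(1/\varepsilon)\rceil,\qquad k=\lceil k_0/\varepsilon\rceil,\qquad K=\left\lceil\frac{bnk}{\varepsilon T}\right\rceil,\qquad\eta=\varepsilon.\tag{1}$$

**Theorem 4.2 (Equilibrium welfare and capped reach).** *In every i.i.d. market, every equilibrium of the $\varepsilon$-agent satisfies*
$$\boxed{U_T\ \ge\ V_T\!\left(\frac{\gamma\varepsilon^3T}{24\,n}\right)-5\varepsilon-\frac4{\gamma T}.}\tag{2}$$
*In the same market, every equilibrium of every UA, including one that knows the market law, satisfies*
$$\boxed{U_T\ \le\ V_T\!\left(\frac{T}{\gamma n}\right).}\tag{3}$$

Neither the additive error nor the ratio of the two caps depends on $n$. Competition is guaranteed to benefit the user when the right side of (2) exceeds $B_T$. Conversely, gains that require entrants to reach more than a $T/(\gamma n)$ fraction of users are unavailable to every agent.

**Why reach is the relevant constraint.** Any entrant can imitate any catalog until its first selection, which pays at least $\gamma$. The platforms share a total payoff of at most $T$. On average over entrants, no catalog can therefore be tried with probability above $T/(\gamma n)$. This gives (3).

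**Why decoys suffice.** The proof of (2) has three steps. First, settlement makes exposure unprofitable. Audit mode puts every relevant private history on the equilibrium path, so rivals do not lie even in response to a deviation. Second, we replace the planner by rules that each platform can follow from its own information, at a cost of $1/\varepsilon$ in reach. Third, a platform can follow its rule while giving up only an $\varepsilon$ fraction of its equilibrium registrations. Summing these deviations bounds welfare (Appendices A and B).

The two bounds also compare our agent directly with every alternative.

**Corollary 4.3 (Comparison with all user agents).** *Fix an i.i.d. market and an equilibrium of any UA with horizon $T$ and utility $U$.*

*(a) If the market is stable, every equilibrium of the $\varepsilon$-agent with horizon at least $24T/(\gamma^2\varepsilon^3)$ has utility at least $U-6\varepsilon$.*

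*(b) Suppose that some entrant catalog has probability $\beta>0$ and constant value $d$, and that always $r_{0,t}\ge d+g$ with $g>0$. If $M_T-U\le\beta g\gamma\varepsilon^3/24$, every equilibrium of the $\varepsilon$-agent at the same horizon has loss at most $6\varepsilon+4/(\gamma T)$.*

Part (b) covers markets with a constant fraction of poor entrants. In these markets, as $T$ grows, if any agent can approach the frontier in some equilibrium, the decoy agent can approach it in all equilibria.

### 4.3 The cost of verification and market concentration

Consider a stable market. Given the catalogs, let $s_i$ be the fraction of users for whom entrant $i$ is best among all $n+1$ platforms, with ties going to the lowest index. Define the concentration ratio
$$\mathrm{CR}_x=\max\Big\{\sum_{i=1}^ny_is_i:\ y\in[0,1]^n,\ \sum_iy_i\le x\Big\}.$$
For integer $x\le n$, this is the combined share of the $x$ largest entrants.

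**Theorem 4.4 (A guarantee from market concentration).** *Let $c>0$ satisfy $5c/\gamma+6/(\gamma^2T)\le1$. There is a UA, using $\lceil n/c^2\rceil$ profiles, under which truthful reporting is strictly dominant in every stable market. If $\mathrm{CR}_{n/T}\le c$ almost surely, then*
$$M_T-U_T\le\frac{5c}\gamma+\frac6{\gamma^2T}.$$
*Catalogs may be arbitrarily correlated.*

The next family shows that both low concentration and concealment are needed. For an integer $1\le N\le n/2$, the *niche market* has a constant query drawn uniformly from $\{1,\ldots,N\}$. Each entrant independently receives one catalog: each of the $N$ niches has probability $1/n$, and the empty catalog $\bot$ has the remaining probability. An entrant has value $1$ on its niche and $1/4$ elsewhere. The original platform has value $1/2$. Thus $\mathrm{CR}_{n/T}\le n/(NT)$ and $M_T-B_T>0.31$.

**Proposition 4.5 (The cost of imitation).** *In the niche market, every equilibrium of every UA satisfies*
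$$M_T-U_T\ge\frac1{24}\min\Big\{1,\frac n{\kappa T}\Big\},\qquad U_T-B_T\le\frac{\kappa T}n,\tag{4}$$
*with $\kappa=N$. If the UA begins by showing every platform $K$ queries that include the real one, then (4) holds with $\kappa=\min\{N,K\}$.*

For $4/T\le c\le\min\{1,n/T\}$, taking $N=\lceil n/(cT)\rceil$ gives $\mathrm{CR}_{n/T}\le c$ and loss at least $c/48$. For any fixed floor $\gamma\le1/4$, the optimal worst-case loss over stable markets with $\mathrm{CR}_{n/T}\le c$ is therefore $\Theta(c)$.

The case $N=1$ resembles the cold-start example of Zheng et al. (2026), where one entrant is best for the only type of user. There, the linear budget is necessary for every mechanism. At $N=n/2$, Theorem 4.4 gives loss at most $136/T$ for every even $n$, whereas an agent that first reveals the query gains at most $T/n$ over the original platform. An agent that begins by showing $K$ queries, including the real one, needs $K=\Omega(n/T)$ for a constant gain. This matches the order in (1) for fixed $\varepsilon$ and $\gamma$.

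## 5 Discussion and Conclusion

In i.i.d. markets, strategic reporting and limited consumption together act like a cap of order $T/n$ on each entrant's audience. A large market of specialists can therefore be useful after a number of interactions that does not depend on its size. Identifying an unknown platform that is best for everyone can still require a linear budget.

The results concern expected welfare in exact equilibria. They rely on commitment, exact feedback, a positive value floor, private histories, and decoys distributed like real users. They do not establish convergence of platform learning, and we have not evaluated the agents experimentally. We also do not claim that the power $\varepsilon^3$ in Theorem 4.2 is optimal.

## References

- S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Correlation robust stochastic optimization. *SODA*, 2010.
- P. Coles, A. Kushnir and M. Niederle. Preference signaling in matching markets. *American Economic Journal: Microeconomics*, 2013.
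- Y. Dai, M. Blanchard and P. Jaillet. Non-monetary mechanism design without priors: Achieving efficiency via adaptive costly audits. arXiv:2502.08412, 2025.
- F. Ederer, R. Holden and M. Meyer. Gaming and strategic opacity in incentive provision. *RAND Journal of Economics*, 2018.
- D. Hong, K. Zheng, Q. Li, J. Zhang, J. Jiang and H. Wang. The user asks, platforms compete: How agentic recommendation markets take shape. arXiv:2607.25253, 2026.
- D. Howe and H. Nissenbaum. TrackMeNot: Resisting surveillance in web search. In *Lessons from the Identity Trail*, 2009.
- M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.
- T. Kleine Buening, A. Saha, C. Dimitrakakis and H. Xu. Strategic linear contextual bandits. arXiv:2406.00551, 2024.
- T. Mylovanov and A. Zapechelnyuk. Optimal allocation with ex post verification and limited penalties. *American Economic Review*, 2017.
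- T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 2002.
- T. Sekiguchi. Efficiency in repeated prisoner's dilemma with private monitoring. *Journal of Economic Theory*, 1997.
- A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.
- C. Zhang, R. Parasnis and S. Amin. Network intervention by polling strategic agents. arXiv:2610.08347, 2026.
- K. Zheng, D. Hong, Q. Li, J. Zhang, J. Jiang and H. Wang. Toward user-centered agentic recommendation: When does platform competition benefit users? arXiv:2611.04203, 2026.

## Appendix A. Registration and Credible Reporting: Proofs

**Scenario notation.** Fix an equilibrium of the decoy agent. A *scenario* $\omega$ consists of the catalogs, the $K$ profiles, all retrieval noises, and one pure strategy drawn from each platform's equilibrium strategy. Real and decoy profiles are identically distributed. We may therefore draw $\omega$ first, and then draw $v^*$, the mode and the audit randomness independently.

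The *quiet run* of platform $h$ is its behavior under $\omega$ if it is never selected. The UA sends only queries, so $h$ follows its quiet run until its first selection. It cannot be selected before registering for $v^*$. Hence $h\in E_t$ exactly when its quiet run registers for $v^*$ by round $t$. In particular, this event does not depend on the mode or on other platforms' strategies.

Below, $E_t$ always denotes the equilibrium set, which is a function of $(\omega,v^*)$. Each entrant's quiet run registers for at most $k$ profiles and is independent of $v^*$, so
$$\mathbb E|E_T|\le1+nk/K.\tag{5}$$
Put $T^*=T-b(|E_T|+1)$. After a deviation by $i$, the registered set in round $t$ is contained in $E_t\cup\{i\}$. Every round $t\le T^*$ is therefore a service round, both in equilibrium and after any unilateral deviation.

### A.1 Reports after a deviation

**Lemma A.1 (Rivals remain truthful).** *Suppose that platform $i$ deviates arbitrarily from the equilibrium. Almost surely, no platform $h\ne i$ makes a false report on $v^*$ in a round $t\le T^*$.*

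*Proof.* We first show that exposure has probability zero in equilibrium. Let $h$ run its equilibrium strategy internally but send a pass in place of each false report. Couple this play with equilibrium play. Registrations are unchanged. Audit choices ignore reports, and withdrawing a losing report does not change the winner in normal mode. All selections thus agree until the round in which $h$ would be exposed.

If there is no such round, $h$ receives the same payoff in both plays. Otherwise, its equilibrium payoff from that round onward is at most $1$. Under the modification it is never exposed and receives at least $b\gamma>1$ in settlement. A positive probability of exposure would therefore make the modification strictly profitable.

Now suppose that, with positive probability under $i$'s deviation, $h$ makes its first false report on $v^*$ in round $t\le T^*$. Fix such a play and its pair $(\omega,v^*)$, which has positive probability. Consider equilibrium play under the same pair, in audit mode. Before round $t$, let the audit select $h$ in exactly the rounds in which the fixed play did, and select nothing in the other rounds. Let it also select $h$ in round $t$.

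By induction over rounds, $h$ has the same observations as in the fixed play and sends the same messages. Each prescribed audit choice is available: these are service rounds, $h$ registers at the same time, and its earlier reports on $v^*$ are true. This sequence has positive probability and exposes $h$ in equilibrium, a contradiction. ∎

### A.2 Proof of Proposition 4.1

For each platform, consider the deviation that registers immediately and always reports truthfully. By Lemma A.1, in normal mode and for $t\le T^*$, the deviator is selected whenever it is the lowest-index maximizer of the true values. No deviation is profitable, and $T^*\ge T-b(n+2)$. Summing over platforms gives
$$TU_T\ge(1-1/T)\big(TM_T-b(n+2)\big)\ge TM_T-1-b(n+2).$$
The claim follows from $b\le2/\gamma$ and $\gamma\le1$. ∎

## Appendix B. Proofs of the Capped-Welfare Results

A *local rule* gives each entrant a call time $\sigma_i\in\{1,\ldots,T,\infty\}$. Whether $\sigma_i\le t$ must be determined by $\theta_i$, $q_{1:t}$, $\xi_{i,1:t}$ and independent private randomness. Set $\sigma_0=1$. The rule has reach at most $\rho$ if $\Pr(\sigma_i\le T\mid\theta_i)\le\rho$ for all entrants. Its value is
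$$W=\frac1T\sum_t\mathbb E\max_{i:\,\sigma_i\le t}r_{i,t}.$$

### B.1 From a planner to local decisions

**Lemma B.1 (Decentralization).** *In an i.i.d. market, take a planner with reach at most $p$ and value $V$. For each $\delta\in(0,1)$, there is a local rule with reach at most $p/\delta$ and value at least $V-\delta/e$.*

*Proof.* For entrant $i$, define
$$x_{i,t}=\Pr\big(i\in\{I_1,\ldots,I_t\}\mid\theta_i,\,q,\,\xi_{i,1:T}\big).$$
By independence, this probability is obtained by integrating out the other platforms' data and the planner's randomness. The planner does not use future data, so $x_{i,t}$ depends only on $\theta_i$, $q_{1:t}$ and $\xi_{i,1:t}$. It is nondecreasing in $t$, and $\mathbb E[x_{i,T}\mid\theta_i]\le p$. Set $x_{0,t}=1$.

Draw independent uniform variables $Z_i\in(0,1)$. Let $\sigma_i$ be the first $t$ with $x_{i,t}\ge\delta Z_i$. This is a local rule, and
$$\Pr(\sigma_i\le T\mid\theta_i)=\mathbb E\big[\min\{1,x_{i,T}/\delta\}\mid\theta_i\big]\le p/\delta.$$

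Fix a round $t$ and a level $y\in[0,1]$, and condition on $q$. Define the disjoint events
$$H_i=\{r_{i,t}>y,\ x_{i,t}\ge\delta\},\qquad C_i=\{r_{i,t}>y,\ x_{i,t}<\delta,\ \sigma_i\le t\}.$$
Their union is the event that $i$ has been called and has value above $y$. The pairs $(H_i,C_i)$ are independent across $i$. Write
$$a=\prod_i\big(1-\Pr H_i\big),\qquad z=\sum_i\mathbb E\big[x_{i,t}\mathbf 1\{r_{i,t}>y,\ x_{i,t}<\delta\}\big]=\delta\sum_i\Pr C_i.$$

If the planner obtains a value above $y$ and no $H_i$ occurs, it selects an entrant with $r_{i,t}>y$ and $x_{i,t}<\delta$. By the definition of $x_{i,t}$, this has probability at most $z$. The planner thus exceeds $y$ with probability at most $1-a+\min\{a,z\}$.

The local rule fails to exceed $y$ with probability
$$\prod_i(1-\Pr H_i-\Pr C_i)\le\prod_i(1-\Pr H_i)(1-\Pr C_i)\le ae^{-z/\delta}.$$
The planner's advantage at this level is therefore at most
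$$\min\{a,z\}-a(1-e^{-z/\delta})\le\min\{a,z\}\,e^{-z/\delta}\le ze^{-z/\delta}\le\delta/e.$$
Integrate over $y$, and average over $q$ and $t$. ∎

### B.2 From local decisions to equilibrium welfare

**Lemma B.2 (Equilibrium matches local rules).** *If a local rule has value $W$ and reach at most $\rho=\gamma\varepsilon^2T/(24n)$, every equilibrium of the $\varepsilon$-agent satisfies*
$$U_T\ge W-4\varepsilon-\frac4{\gamma T}.$$

*Proof.* **Deviations.** Each entrant has a deviation that combines two kinds of registration.

- It draws a uniformly random $k_0$-element subset of $\{1,\ldots,k\}$. It simulates its equilibrium quiet run and copies the $j$th registration of that run unless $j$ belongs to the subset.
- It applies the local rule to each profile, with independent randomness, and registers for the first $k_0$ profiles called.

Simultaneous registrations and calls are ordered by profile index. The deviation uses at most $k$ registrations, and it reports truthfully on every registered profile. Platform $0$'s deviation is simply to report truthfully. Define all deviations on the same scenario, with independent additional randomness.

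Let $S_t$ consist of platform $0$ and the entrants that, under their own deviations, make a registration of the second kind for $v^*$ by round $t$. This includes entrants for which it duplicates a registration of the first kind. Put
$$F_t=\max_{i\in E_t}r_{i,t},\qquad G_t=\max_{i\in S_t}r_{i,t}.$$

**The quota rarely blocks the rule.** Condition on the catalogs, $v^*$, and all data and rule randomness of the real profile. Fix a best platform among those called on that profile by round $t$. It belongs to $S_t$ unless it is an entrant whose rule calls at least $k_0$ other profiles. These calls are conditionally independent, and each has probability at most $\rho$. By (1) and $k\le2k_0/\varepsilon$,
$$(K-1)\rho\le\frac{4nk_0}{\gamma\varepsilon^2T}\cdot\frac{\gamma\varepsilon^2T}{24n}=\frac{k_0}6.$$
The blocking probability is at most $\binom{K-1}{k_0}\rho^{k_0}\le(e/6)^{k_0}\le2^{-k_0}\le\varepsilon$. Hence
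$$\frac1T\sum_t\mathbb EG_t\ge W-\varepsilon.\tag{6}$$

**Summing the deviations.** Consider normal mode and a round $t\le T^*$. By Lemma A.1, under each deviation all registered rivals pass or report truthfully on $v^*$.

Let $w$ be the lowest-index maximizer in $E_t$. Condition on everything except the random subsets. Under its own deviation, $w$ retains its registration for $v^*$ with probability at least $1-k_0/k\ge1-\varepsilon$. It is then selected and earns $F_t$.

If $G_t>F_t$, a maximizer in $S_t$ lies outside $E_t$ and so differs from $w$. Under its own deviation it is registered, beats every member of $E_t$, and earns $G_t$. The conditional expected round payoffs of the $n+1$ deviations thus sum to at least
$$(1-\varepsilon)F_t+G_t\mathbf 1\{G_t>F_t\}\ge(1-\varepsilon)G_t.$$

Normal mode has probability $1-\varepsilon$, independently of $G_t$ and $T^*$. Since no deviation is profitable,
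$$TU_T\ge(1-\varepsilon)^2\,\mathbb E\sum_{t\le T^*}G_t\ \ge\ \sum_{t=1}^T\mathbb EG_t-2\varepsilon T-b\big(\mathbb E|E_T|+1\big).$$
By (1) and (5), the last subtracted term is at most $2b+\varepsilon T$. Apply (6) and $b\le2/\gamma$. ∎

### B.3 Proof of Theorem 4.2

**Achievability.** Apply Lemma B.1 with $\delta=\varepsilon$ and $p=\gamma\varepsilon^3T/(24n)$. The resulting rule satisfies the reach condition of Lemma B.2. Taking the supremum over planners gives (2).

**Converse.** Fix any UA and any equilibrium. For an entrant $i$ and a catalog $\theta$ of positive probability, let
$$z_i(\theta)=\Pr(i\text{ is ever selected}\mid\theta_i=\theta).$$
Let $i$ ignore its real catalog and noises, generate fresh noises privately, and follow its equilibrium strategy as if its catalog were $\theta$. Its real data are independent of everything else, and nobody else observes its values before it is selected. Up to its first selection, messages and selections therefore have the equilibrium law conditional on $\theta_i=\theta$. This holds whatever its real catalog is.

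The imitator is thus selected with probability $z_i(\theta)$, and then earns at least $\gamma$. Equilibrium requires $\gamma z_i(\theta)\le J_i$. Since $\sum_iJ_i\le T$,
$$\frac1n\sum_{i=1}^nz_i(\theta)\le\frac T{\gamma n}.\tag{7}$$

Now let a planner assign the entrants to the $n$ entrant roles by a uniformly random permutation, and simulate the UA together with the equilibrium strategies. It generates decoys and their noises from its own randomness, and needs no future data about the real user. Entrants are i.i.d., so its value is $U_T$. An entrant with catalog $\theta$ is ever selected with probability equal to the left side of (7). This proves (3). ∎

### B.4 Proof of Corollary 4.3

(a) In a stable market, a planner can simulate all its selections in advance and then choose the best of those platforms in every round. This does not increase reach or reduce value. Hence $V_T(p)$ does not depend on $T$.

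At a horizon $T'\ge24T/(\gamma^2\varepsilon^3)$, the cap in (2) is at least $T/(\gamma n)$, and $4/(\gamma T')\le\varepsilon$. Combine (2) at $T'$ with (3) at $T$.

(b) Let $D_i$ be the expected number of selections of entrant $i$, conditional on the constant-value catalog. Applying the imitation of Appendix B.3 only at that catalog gives $d\,z_i(\theta)\le d\,D_i$. Each such selection loses at least $g$ relative to the frontier, so $\beta g\sum_iD_i\le T(M_T-U)$.

The simulating planner therefore has value $U$ and reach at most
$$\frac{T(M_T-U)}{\beta gn}\le\frac{\gamma\varepsilon^3T}{24n}.$$
Apply (2) and note that $M_T-U\le\varepsilon$. ∎

## Appendix C. Verification Cost in Stable Markets

### C.1 Proof of Theorem 4.4

**Mechanism.** Set
$$p=cT/n,\qquad K=\lceil n/c^2\rceil,\qquad k=\lfloor pK\rfloor,\qquad L=\lceil bcT\rceil,\qquad T'=T-L-3.$$
The hypothesis on $c$ gives $T'\ge T-2cT/\gamma-4\ge6/\gamma^2-4\ge b/\gamma$.

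The UA hides the real query at a uniform position $v^*$ among $K-1$ decoys. Every platform simultaneously reports a value for each profile. The highest reporter *leads* that profile, with ties going to the lowest index. For entrant $i$, let $A_i$ contain the $k$ highest-reported profiles that it leads, or all of them if there are fewer. Ties between profiles are broken by index. The rounds are allocated as follows.

- Round 1 selects platform $0$.
- Round 2 selects a uniformly random platform. Round 3 selects it again if its report on $v^*$ was true.
- The next $T'$ rounds are reserved for the leader at $v^*$. If this is platform $0$, it receives them provided that round 1 confirmed its report. If it is an entrant $i$ with $v^*\in A_i$, it receives the first, and receives the rest if its report is confirmed.
- Each of the last $L$ rounds selects entrant $i$ with probability $b(k-|A_i|)/(KL)$, independently of $v^*$. These probabilities sum to at most $bnk/(KL)\le1$.

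Nothing is selected in the remaining cases.

**Incentives.** Fix the catalogs, the profiles and the rivals' reports. The position $v^*$ is still uniform. For an entrant, let $r(v)$ be its value at profile $v$, let $\mu\in[\gamma,1]$ be its mean over profiles, and let $P$ be the set it would lead by reporting truthfully.

Suppose that its report produces the set $A$. On $A\setminus P$ its report must be false. Its expected payoff from the last $T'+L$ rounds, multiplied by $K$, is thus at most
$$T'\sum_{v\in A\cap P}r(v)+|A\setminus P|+b\mu(k-|A|)\ \le\ b\mu k+\sum_{v\in A\cap P}\big(T'r(v)-b\mu\big),$$
where we used $b\mu>1$. Each summand on the right is nonnegative, because $T'\gamma\ge b$. The right side is therefore maximized by the best $\min\{k,|P|\}$ profiles of $P$. Truthful reporting attains this maximum.

Platform $0$ earns in these rounds only at profiles where it both leads and tells the truth, so truthful reporting is optimal for it too. For all platforms, rounds 1 and 2 are unaffected by reports. Any false entry strictly lowers the expected payoff from round 3. Truthful reporting is therefore strictly dominant.

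**Welfare.** Condition on the catalogs, and let $\hat s_i$ be the fraction of the $K$ profiles led by entrant $i$. The user receives the best value for $T'$ rounds, except with probability
$$\mathbb E\sum_i(\hat s_i-k/K)_+\le\sum_i(s_i-p)_++\sum_i\mathbb E|\hat s_i-s_i|+\frac nK.$$

Fewer than $n/T$ shares exceed $p$, since otherwise $\mathrm{CR}_{n/T}>(n/T)p=c$. The first term is thus at most $\mathrm{CR}_{n/T}\le c$. The second is at most $\sum_i\sqrt{s_i/K}\le\sqrt{n/K}\le c$. The third is at most $c^2\le c$. Consequently,
$$M_T-U_T\le3c+\frac{L+3}T\le\frac{5c}\gamma+\frac4T,$$
which implies the stated bound. ∎

### C.2 Proof of Proposition 4.5

Let $z_i$ be the probability that entrant $i$ is ever selected, conditional on its niche matching the query. Let $D_i$ be its expected number of selections conditional on $\theta_i=\bot$. Write $\bar z=n^{-1}\sum_iz_i$.

**Imitation.** An entrant with catalog $\bot$ can choose a uniformly random niche and follow the equilibrium strategy for that niche. If it is first shown $K$ queries containing the real one, it can instead choose a uniformly random position and imitate the niche shown there.

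Using the better of these options, it guesses the true niche or the true position with probability $1/\kappa$, independently of the query and the other catalogs. A real match has probability $1/n$ at every query, so conditioning on a real match also leaves their law unchanged. After a correct guess, the imitator is therefore selected with probability $z_i$. Every selection pays $\bot$ exactly $1/4$, and equilibrium requires $D_i\ge z_i/\kappa$.

Since $\Pr(\theta_i=\bot)\ge1/2$, the expected number $D$ of rounds spent on empty catalogs satisfies
$$T\ge D\ge\frac{n\bar z}{2\kappa}.\tag{8}$$

**Gain.** The probability that some matching entrant is ever selected is at most $\sum_iz_i/n=\bar z$. Otherwise no consumed value exceeds $1/2$. Thus $U_T-B_T\le\bar z/2\le\kappa T/n$ by (8).

**Loss.** A matching entrant exists with probability at least $1-1/e$. If $\bar z\le1/3$, then with probability at least $1-1/e-1/3$ one exists and none is selected. On that event every round loses at least $1/2$, so the loss exceeds $1/24$.

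If $\bar z>1/3$, each round spent on an empty catalog loses at least $1/4$. By (8), the loss is at least $D/(4T)\ge n/(24\kappa T)$. The two cases prove (4). ∎
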